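# The subspace method for symmetric eigenvalue optimization can be exponentially slower than the cutting plane method

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vlieger and Meerbergen proposed two methods for minimizing the largest eigenvalue of a large parameter dependent symmetric matrix. A cutting plane method uses each computed eigenvector separately, and a subspace method projects on their span. For given eigenvectors the second model is never below the first, from which they inferred that the subspace method converges at least as fast. We show that this fails by the largest possible margin, already for convex problems.

For every $p\ge3$ we give an affine family of order $n=2^{p-1}+2$ in $p$ parameters, with coefficient matrices of bounded norm and a single pair of off-diagonal entries. From all starting points except an exponentially small fraction, and however ties are broken, the cutting plane method is exact after at most four eigenvalue solves. The subspace method needs more than $n/2$ solves to bring its lower bound within $1/2$ of the optimum. On an open set of starting points the two counts are $3$ and $n$, and no more extreme pair is possible. A second family, of order $4\cdot3^{p-1}$, has a spectral gap of order at least $1/p$ on the whole domain. From a specified starting point its counts are $3$ and $2^{p-1}+2$.

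**Keywords:** Eigenvalue optimization, subspace projection, cutting planes, lower bounds.

**MSC:** Primary: 65F15, 90C25, 90C60.

## 1 Introduction

Let $\lambda_{\max}(x)$ be the largest eigenvalue of

$$A(x)u=\lambda B(x)u, \tag{1}$$

where $A(x)$ and $B(x)$ are real symmetric matrices of order $n$, and $B(x)$ is positive definite for $x$ in a box $\mathcal H\subset\mathbb R^p$. We wish to compute $\lambda^*=\min_{x\in\mathcal H}\lambda_{\max}(x)$. Our examples belong to the most favourable case,

$$A(x)=A_0+\sum_{j=1}^p x_jA_j,\qquad B \text{ constant}, \tag{2}$$

in which $\lambda_{\max}$ is convex.

De Vlieger and Meerbergen [2] proved the convergence of two methods for this problem. Both solve (1) at the current point, use the eigenvectors found so far to build a function below $\lambda_{\max}$, called a support, and move to a minimizer of that support. In the diagonal method, DMMEP, the support is the maximum of the Rayleigh quotients of the individual eigenvectors. Under (2) this is Kelley's cutting plane method [6]. In the reduction or subspace method, RMMEP, the support is the largest Ritz value on the span of the eigenvectors.

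For the same eigenvectors, the second support dominates the first. It is inferred in [2, §4, after (34)] that the lower bounds of RMMEP converge at least as fast as those of DMMEP, and the experiments there agree. Later theory also favours the subspace method. Under nondegeneracy assumptions, Kangal, Meerbergen, Mengi and Michiels [4] proved superlinear convergence for one parameter, and for several parameters with enlarged subspaces. They also compare the method with cutting planes in their §4.4. Sharper local rates for one parameter are given in [5, 8]. Kelley's method, in contrast, can need exponentially many steps in the dimension when its minimizers are chosen badly [10, §3.3.2].

The inference overlooks that the two methods visit different points and so do not compute the same eigenvectors. We determine how much of it remains true. It holds for the first two eigenvalue solves, and RMMEP always attains $\lambda^*$ within $n$ solves (Proposition 1). Neither statement can be improved.

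* Theorem 6 gives a problem of order $n=2^{p-1}+2$, for every $p\ge 3$. From all but a fraction $0.9^{p-1}$ of the starting points, DMMEP is exact after at most four solves, while the lower bound of RMMEP stays at least $0.99$ below $\lambda^*$ for more than $n/2$ solves. From an open set of starting points, DMMEP needs three solves and RMMEP builds all of $\mathbb R^n$.
* Theorem 9 shows that eigenvalue crossings are not the cause. In its problem the two largest eigenvalues differ by at least $\gamma/p$ throughout $\mathcal H$, with an absolute constant $\gamma>0$. From a specified starting point, the methods need $3$ and $2^{p-1}+2$ solves.

We know of no earlier example in which the subspace method is proved to be the slower of the two. The convergence theorems of [2] are not affected.

In both examples, the span of two true eigenvectors contains a vector whose Rayleigh quotient is a valid lower bound that slopes in a misleading direction. It draws RMMEP into a tour of the vertices of a cube. Such tours go back to Klee and Minty [7]. The linear inequalities that drive ours are the cover inequalities for superincreasing knapsacks of Laurent and Sassano [9]. Conforti, De Santis, Di Summa and Rinaldi [1] use related inequalities to scan integer points in lexicographic order.

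As in [2], cost is the number of solves of (1), and eigenvectors and minimizers are computed exactly. Small errors are admitted in §6. Methods with a proximal term, such as the spectral bundle method [3], are not covered.

Section 2 defines the methods and proves what holds in general. Section 3 contains the combinatorial tool. The two examples follow in §4 and §5. Perturbations and larger subspaces are treated in §6, and §7 concludes.

Throughout, $p=q+1$, $N=2^q$ and $[q]=\{1,\dots,q\}$. In §§3–6 we write $x=(t,z)$ with $t\in\mathbb R$ and $z\in\mathbb R^q$, and put

$$z(S)=\sum_{j\in S}z_j\quad(S\subseteq[q]),\qquad \nu(z)=\sum_{j=1}^q2^{j-1}z_j .$$

The vector of all ones is $\mathbf 1$ and the unit vectors are $e_i$. Matrix norms are spectral norms. The *gap* of a matrix or pencil is the difference between its two largest eigenvalues.

## 2 Properties of the two methods

Let $R(x,u)=u^TA(x)u/u^TB(x)u$. Both methods start at a point $x^{(1)}\in\mathcal H$. In step $k$ they compute an eigenvector $u^{(k)}$ for $\lambda_{\max}(x^{(k)})$. DMMEP then forms

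$$\eta_k(x)=\max_{i\le k}R(x,u^{(i)}),$$

and RMMEP forms

$$\theta_k(x)=\max_{0\ne u\in\mathcal V_k}R(x,u),\qquad \mathcal V_k=\operatorname{span}\{u^{(1)},\dots,u^{(k)}\}.$$

The next iterate $x^{(k+1)}$ is any minimizer of the method's own support over $\mathcal H$. The minima $\eta_k^*$ and $\theta_k^*$ are nondecreasing lower bounds on $\lambda^*$. In [2] they carry the index $k+1$.

We write $K_D$ for the first $k$ with $\eta_k^*=\lambda^*$, and $K_R$ for the first $k$ with $\theta_k^*=\lambda^*$. The last part of the following proposition is the compactness argument of [2, Theorem 11] with its constants retained.

**Proposition 1**

1. *Suppose that both methods start at the same point and make the same choices of $u^{(1)}$, $x^{(2)}$ and $u^{(2)}$ where these are not unique. Then $\theta_k^*\ge\eta_k^*$ for $k=1,2$. In particular, $K_D\le2$ implies $K_R\le K_D$.*
2. *Always $K_R\le n$.*
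3. *Assume (2) with $B=I$ and $\|A_j\|\le L$ for $j\ge1$, and let the sides of $\mathcal H$ have length at most $\ell$. If $\theta_k^*\le\lambda^*-\varepsilon$ with $\varepsilon>0$, then $k<(1+pL\ell/\varepsilon)^p$.*

Proof. Since $\theta_1=\eta_1$, the methods have the same $x^{(2)}$ and $u^{(2)}$. Hence $\theta_2\ge\eta_2$, which gives part 1.

If $u^{(k+1)}\in\mathcal V_k$, then $\theta_k^*=\theta_k(x^{(k+1)})=\lambda_{\max}(x^{(k+1)})\ge\lambda^*$. So the dimension grows as long as $\theta_k^*<\lambda^*$. In dimension $n$ the support equals $\lambda_{\max}$, which gives part 2.

For $i\le j\le k$ we have $\theta_j(x^{(i)})\ge\lambda^*$ and $\theta_j(x^{(j+1)})\le\lambda^*-\varepsilon$. The points $x^{(1)},\dots,x^{(k+1)}$ are therefore at least $\varepsilon/(pL)$ apart in the maximum norm. A comparison of volumes gives part 3. □

Part 1 does not extend to $k=3$, even with one parameter. The following function will recur:

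$$h_0(t)=\lambda_{\max}\begin{bmatrix}0&6t\\6t&-5\end{bmatrix}=\frac{\sqrt{25+144t^2}-5}{2}. \tag{3}$$

At $t=\pm1$ it equals $4$, with eigenvector $(3,\pm2)^T$.

**Example 1** *Let $B=I$, $\mathcal H=[-1,1]$ and*

$$A(t)=\begin{bmatrix}-2t&6t\\6t&-5-2t\end{bmatrix}\oplus[\,t\,]\oplus[\,1/10\,].$$

*Started at $t=1$, both methods move to $t=-1$. DMMEP then minimizes $(72|t|-20)/13-2t$, moves to $0$, and obtains $\eta_3^*=1/10=\lambda^*$. RMMEP minimizes $h_0(t)-2t$ and moves to $10/\sqrt{4608}\approx0.147$, where the largest eigenvalue is the entry $t$. Thus $\theta_3=\max\{h_0(t)-2t,\,t\}$ and $\theta_3^*=0<\eta_3^*$.*

## 3 A binary counter made of linear supports

Let $\mathcal S$ be a family, possibly empty, of nonempty subsets of $[q]$. A vertex $v\in\{0,1\}^q$ is a *cover* of $\mathcal S$ if $v(S)\ge1$ for all $S\in\mathcal S$. The vertex $\mathbf 1$ is always a cover. Since $\nu$ numbers the vertices from $0$ to $N-1$, there is a unique cover with the smallest value of $\nu$. We call it the *least cover*.

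The first lemma says that the least cover remains optimal among fractional points, and it bounds what can be gained by violating the constraints. It is a quantitative form of the superincreasing weights argument associated with [9].

**Lemma 2** *Let $v$ be the least cover of $\mathcal S$. Let $z\ge0$ and $\rho\ge0$ satisfy $z(S)\ge1-\rho$ for all $S\in\mathcal S$. Then*

$$\nu(z)-\nu(v)\ge\frac1q\|z-v\|_1-N\rho. \tag{4}$$

Proof. Put $J=\{j:v_j=1\}$ and $O=[q]\setminus J$. For $j\in J$, consider the vertex that agrees with $v$ above position $j$, is $0$ at $j$, and is $1$ below $j$. Its value of $\nu$ is smaller than $\nu(v)$, so it is not a cover. Some $S\in\mathcal S$ is therefore contained in $\{j\}\cup\{i\in O:i>j\}$. With $\sigma_j=\sum_{i\in O,\,i>j}z_i$, it follows that

$$s_j:=z_j+\sigma_j-1+\rho\ge0 .$$

Using $2^{i-1}-\sum_{j<i}2^{j-1}=1$, we get

$$
\begin{aligned}
\nu(z)-\nu(v)&=\sum_{i\in O}2^{i-1}z_i+\sum_{j\in J}2^{j-1}(s_j-\sigma_j-\rho)\\
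&\ge z(O)+\sum_{j\in J}s_j-(N-1)\rho .
\end{aligned}
$$

Each $z_i$ with $i\in O$ occurs in at most $q-1$ of the sums $\sigma_j$. Hence

$$\|z-v\|_1\le z(O)+\sum_{j\in J}(s_j+\sigma_j+\rho)\le q\Big(z(O)+\sum_{j\in J}s_j+\rho\Big).$$

The two inequalities together give (4). □

For a vertex $v$, let $Z(v)=\{j:v_j=0\}$.

**Lemma 3** *Start from a family $\mathcal S_0$ and repeat the following step: record the least cover $v$ of the current family, stop if $v=\mathbf 1$, and otherwise add $Z(v)$ to the family. The recorded vertices are all the covers of $\mathcal S_0$, each once, in increasing order of $\nu$.*

Proof. A vertex $v'$ has $v'(Z(v))=0$ exactly when $v'\le v$ componentwise. Adding $Z(v)$ thus eliminates $v$ and no vertex with a larger value of $\nu$. □

## 4 Separation from nearly all starting points

Let $q\ge2$ and set

$$\mathcal H=[-1,1]\times[0,5]^q,\qquad \mu=(10qN)^{-2},\qquad a(z)=\mu\,\nu(z).$$

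On $\mathcal H$ we have $0\le a(z)\le5N\mu\le1/100$. Define

$$C(x)=\begin{bmatrix}a(z)&6t\\6t&-5-10a(z)\end{bmatrix}$$

and, for every nonempty $S\subseteq[q]$,

$$c_S(x)=w_S\,(1-z(S))+\mu t-a(z),\qquad w_S=2+\frac{|S|}{q}.$$

The first example is

$$A(x)=C(x)\oplus[\,1\,]\oplus\operatorname{diag}\big(c_S(x):\emptyset\ne S\subseteq[q]\big),\qquad B=I. \tag{5}$$

Its order is $n=N+2$. Its coefficient matrices have norm at most $6$, and their entries are rational numbers with $O(p)$ bits. We denote the largest eigenvalue of $C(x)$ by $h(x)$, and the unit vector belonging to the entry $c_S$ by $e_S$.

Each $c_S$ is strictly increasing in $t$, strictly decreasing in every $z_j$, and at most $3+\mu$. On the edge $z=5\cdot\mathbf 1$ of $\mathcal H$ it is below $-8$.

### 4.1 Supports from individual eigenvectors

**Lemma 4**

1. *If $|t|\le1/3$, then $h(x)<1$. If $|t|\ge0.9$, then $h(x)>3.3$, so that $h(x)$ is the simple largest eigenvalue of $A(x)$.*
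2. *At a point where $h>1$, the corresponding eigenvector of $C$ is $(1,r)^T$, where $r$ has the sign of $t$ and $1/10<r^2<1/2$.*
3. *For any such $r$, the Rayleigh quotient*

$$R_r(x)=\frac{12rt-5r^2+(1-10r^2)\,a(z)}{1+r^2}$$

*is strictly decreasing in every $z_j$, exceeds $-8$ on $\mathcal H$, and is negative for $t=0$. If $R_r(x)<0$, then $t\operatorname{sign}r<1/3$.*

Proof. By (3), $h_0(t)-0.1\le h(x)\le h_0(t)+0.01$. Part 1 follows from $h_0(1/3)<0.71$ and $h_0(0.9)>3.45$.

If $h>1$, then $t\ne0$, and the two rows of the eigenvalue equation give

$$r=\frac{h-a}{6t}=\frac{6t}{h+5+10a},\qquad r^2=\frac{h-a}{h+5+10a}.$$

Since $1<h\le4.01$ and $0\le a\le0.01$, part 2 follows.

In part 3, the monotonicity and the sign at $t=0$ follow from $10r^2>1$. Next, $R_r\ge-6-5/3-0.1>-8$. Finally, $R_r(x)<0$ implies $12rt<5.1r^2$, and $5.1|r|/12<1/3$. □

### 4.2 Supports from subspaces

All the supports $c_S$ and $R_r$ push $z$ upwards, towards the solutions. The span of two independent vectors $(1,r)^T$, however, contains $e_1$. This is never an eigenvector for $\lambda_{\max}$, and its Rayleigh quotient $a(z)$ pushes $z$ downwards.

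**Lemma 5** *Let $\theta$ be the largest Ritz value on the span of $e_1$, $e_2$ and the $e_S$ with $S\in\mathcal S$. Let $v$ be the least cover of $\mathcal S$, and let $x$ be any minimizer of $\theta$ on $\mathcal H$. Then $\theta(x)\le1/100$ and $\lambda_{\max}(x)$ is simple. If $v\ne\mathbf 1$, then $\lambda_{\max}(x)>2$, with eigenvector $e_{Z(v)}$. If $v=\mathbf 1$, then $\lambda_{\max}(x)=1$, with eigenvector $e_3$.*

Proof. We have $\theta=\max\{h,\max_{S\in\mathcal S}c_S\}$. Since $v$ is a cover, $\theta(0,v)=a(v)$. Therefore the minimizer $x=(t,z)$ satisfies

$$a(z)\le h(x)\le\theta(x)\le a(v)\le1/100,$$

and in particular $\nu(z)\le\nu(v)\le N-1$. For $S\in\mathcal S$,

$$w_S(1-z(S))=c_S(x)-\mu t+a(z)\le2\mu N .$$

As $w_S>2$, Lemma 2 applies with $\rho=\mu N$ and gives

$$\|z-v\|_1\le q\mu N^2=\frac1{100q}.$$

Consequently, for every nonempty $S\subseteq[q]$,

$$|c_S(x)-w_S(1-v(S))|\le\frac3{100q}+\mu N\le\frac1{25q}.$$

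The number $w_S(1-v(S))$ equals $2+|S|/q$ if $S\subseteq Z(v)$, and is at most $0$ otherwise. So if $v\ne\mathbf 1$, the entry $c_{Z(v)}(x)$ exceeds $2$ and every other eigenvalue of $A(x)$. If $v=\mathbf 1$, all eigenvalues except the constant $1$ are at most $1/50$. □

We call a starting point *regular* if $\lambda_{\max}$ is simple there and larger than $\lambda^*$.

**Theorem 6** *For problem (5), $\lambda^*=1$, and the points that are not regular fill at most a fraction $0.9^q$ of the volume of $\mathcal H$. For every regular starting point and every choice of minimizers, the following hold.*

1. *For DMMEP, $K_D\le4$ and $x^{(K_D)}$ is a minimizer of $\lambda_{\max}$.*
2. *For RMMEP, $K_R\ge n/2+2$. Moreover, $\theta_k^*\le1/100$ for $k<K_R$, and $\lambda_{\max}(x^{(k)})>2$ for $2\le k<K_R$.*

*Every starting point with $|t|\ge0.9$ is regular and gives $K_D=3$ and $K_R=n$.*

Proof. We have $\lambda_{\max}\ge1$, with equality at $(0,\mathbf 1)$. If $z_j<1/2$ for some $j$, then

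$$c_{\{j\}}(x)>1+\frac1{2q}-5N\mu>1 .$$

The minimizers thus lie in $[-1,1]\times[1/2,5]^q$. The functions $h$, $1$ and $c_S$ are analytic and pairwise different, so $\lambda_{\max}$ is multiple only on a null set. This proves the volume bound.

At a regular starting point, $\lambda_{\max}$ is either $h$ or one of the $c_S$. We follow both methods through their common opening steps.

*Case A: $\lambda_{\max}(x^{(1)})=h(x^{(1)})$.* The first support is some $R_r$. Its only minimizer is $x^{(2)}=(-\operatorname{sign}r,\,5\cdot\mathbf 1)$. By Lemma 4, the second eigenvector has the form $(1,r',0,\dots,0)^T$ with $rr'<0$. The opening ends after two solves.

*Case B: $\lambda_{\max}(x^{(1)})=c_S(x^{(1)})$.* The first support is $c_S$, whose only minimizer is $x^{(2)}=(-1,5\cdot\mathbf 1)$. The second eigenvector gives a quotient $R_r$ with $r<0$. The projected matrix is diagonal, so $\theta_2=\eta_2=\max\{c_S,R_r\}$. This function is strictly decreasing in every $z_j$ and equals $R_r$ on the edge $z=5\cdot\mathbf 1$. Hence $x^{(3)}=(1,5\cdot\mathbf 1)$, which gives a quotient $R_{r'}$ with $r'>0$. The opening ends after three solves.

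After the opening, the support of DMMEP is the maximum of $R_r$, $R_{r'}$ and, in Case B, $c_S$. It is strictly decreasing in every $z_j$ and negative at $(0,5\cdot\mathbf 1)$. By Lemma 4, each of its minimizers has $z=5\cdot\mathbf 1$ and $|t|<1/3$. At such a point the largest eigenvalue is the simple eigenvalue $1$, and its eigenvector $e_3$ has the constant Rayleigh quotient $1$. So the next iterate is optimal, with $K_D=3$ in Case A and $K_D=4$ in Case B.

After the opening, the subspace of RMMEP is the one in Lemma 5, with the family $\mathcal S_0=\emptyset$ in Case A and $\mathcal S_0=\{S\}$ in Case B. By that lemma, each further solve performs one step of the process in Lemma 3. There is therefore exactly one solve for each cover of $\mathcal S_0$. The last of them produces $e_3$ and raises the lower bound to $1$. Before it, the lower bounds are at most $1/100$, and all computed eigenvalues after the first exceed $2$. Counting covers gives

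$$K_R=2+N=n\quad\text{in Case A},\qquad K_R=3+N\big(1-2^{-|S|}\big)\ge\frac n2+2\quad\text{in Case B}.$$

By Lemma 4, starting points with $|t|\ge0.9$ are regular and belong to Case A. □

By parts 1 and 2 of Proposition 1, the pair $(K_D,K_R)=(3,n)$ is extremal. Part 3 limits the number of solves to $2^{O(p\log p)}$ for fixed tolerance, coefficient norms and side lengths. The exponent in Theorem 6 is thus optimal up to a factor $O(\log p)$.

**Example 2** *For $p=21$, problem (5) is tridiagonal of order $1\,048\,578$. From every regular starting point, DMMEP solves it with at most $4$ eigenvectors and RMMEP needs at least $524\,291$.*

## 5 Separation under a uniform spectral gap

In (5) the eigenvector jumps at eigenvalue crossings, whereas the appeal of subspace methods comes from eigenvectors that vary smoothly. We now remove all crossings. To do so, we add basis vectors that connect the eigenvectors met during the run, with couplings that vanish on those eigenvectors at the iterates. A Kronecker sum structure keeps the gap polynomial in $1/p$.

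### 5.1 Two small matrices

Let $q\ge1$ and $b=1/(10q)$. Define

$$
T(t)=\begin{bmatrix}1&t&0&0\\t&-5&2&-3t\\0&2&0&6t\\0&-3t&6t&-5\end{bmatrix},\qquad
M(s,\lambda)=\begin{bmatrix}b\lambda-s&s/2&0\\s/2&-b-s&b(1-s)\\0&b(1-s)&0\end{bmatrix}.
$$

Put $g_0=(1,0,0)^T$ and $g_1=(0,0,1)^T$.

**Lemma 7** *There is an absolute constant $c\in(0,1]$ with the following properties.*

1. *For $|t|\le1$, the gap of $T(t)$ is at least $c$. The largest eigenvalue of $T(0)$ is $1$, with eigenvector $e_1$. That of $T(\pm1)$ is $4$, with eigenvector $3e_3\pm2e_4$.*
2. *For $0\le s\le1$ and $1\le\lambda\le9/2$, the gap of $M(s,\lambda)$ is at least $cb$. The largest eigenvalue of $M(0,\lambda)$ is $b\lambda$, with eigenvector $g_0$. That of $M(1,\lambda)$ is $0$, with eigenvector $g_1$.*

Proof. The eigenvalues of $T(0)$ are $1$, $(-5\pm\sqrt{41})/2$ and $-5$. At $t=\pm1$, the vector $3e_3\pm2e_4$ is an eigenvector with eigenvalue $4$. On its orthogonal complement, in the basis $e_1$, $e_2$, $(2e_3\mp3e_4)/\sqrt{13}$, the matrix becomes

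$$\begin{bmatrix}1&\pm1&0\\\pm1&-5&\sqrt{13}\\0&\sqrt{13}&-9\end{bmatrix}.$$

By Gershgorin's theorem its eigenvalues are at most $2$.

Let $0<|t|<1$ and suppose that $T(t)$ has a multiple eigenvalue $\tau$. It then has an eigenvector $y$ with $y_1=0$. The first row gives $y_2=0$. The second gives $2y_3=3ty_4$, so $y_3$ and $y_4$ are both nonzero. The third row now gives $\tau=4$, and the fourth gives $t^2=1$, a contradiction. The gap is thus positive on $[-1,1]$, and part 1 follows by compactness.

For part 2, write $s=b\xi$. Then

$$\frac1bM(s,\lambda)=\begin{bmatrix}\lambda-\xi&\xi/2&0\\\xi/2&-1-\xi&1-b\xi\\0&1-b\xi&0\end{bmatrix}. \tag{6}$$

The eigenvalues of the leading $2\times2$ block are at most $\lambda-\xi/2$. For $\xi\ge10$, interlacing therefore puts the second eigenvalue of (6) at or below $-1/2$, while the largest is at least $0$. This covers $s=1$, where $g_1$ is an eigenvector with eigenvalue $0$.

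Now regard the right-hand side of (6) as a function on the compact set

$$0\le\xi\le10,\qquad 0\le b\le1/10,\qquad 1\le\lambda\le9/2 .$$

For $0<\xi<10$ it is an unreduced tridiagonal matrix, so its eigenvalues are simple. The case $\xi=10$ was just treated. For $\xi=0$ its eigenvalues are $\lambda$ and $(-1\pm\sqrt5)/2$, so the largest is $\lambda$, with eigenvector $g_0$. The gap therefore has a positive minimum, which does not depend on $q$. □

### 5.2 The large problem

We work on $\mathbb R^4\otimes(\mathbb R^3)^{\otimes q}$ and number the factors from $0$ to $q$. Let $X^{[j]}$ act as $X$ on factor $j$ and as the identity on the others. On $\mathcal H=[-1,1]\times[0,1]^q$, put

$$\widehat A(x)=T(t)^{[0]}+\sum_{j=1}^qM(z_j,0)^{[j]},\qquad B=I-b\sum_{j=1}^q(g_0g_0^T)^{[j]} .$$

The matrix $B$ is constant and diagonal, with entries in $[0.9,1]$. We single out the unit vectors

$$f'=e_3\otimes g_1^{\otimes q},\qquad f''=e_4\otimes g_1^{\otimes q},\qquad f_{Z(v)}=e_1\otimes g_{v_1}\otimes\dots\otimes g_{v_q}\quad(v\in\{0,1\}^q).$$

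Let $D$ be the diagonal matrix that agrees with $-B$ at $f'$ and at every $f_S$ with $S\ne\emptyset$, and whose other diagonal entries are $10$. The second example is the pencil $(A(x),B)$ with

$$A(x)=\widehat A(x)+\alpha(z)D,\qquad \alpha(z)=\kappa\,\nu(\mathbf 1-z),\qquad \kappa=\frac{cb}{50N}. \tag{7}$$

**Lemma 8** *The pencil (7) has gap at least $cb/2$ on $\mathcal H$. At $(\pm1,\mathbf 1)$, its largest eigenvalue has the eigenvector $3f'\pm2f''$. At $(0,v)$, for any vertex $v$, it has the eigenvector $f_{Z(v)}$.*

Proof. We first consider $(\widehat A,B)$. A number $\lambda$ is its largest eigenvalue exactly when the largest eigenvalue of

$$\widehat A(x)-\lambda B=T(t)^{[0]}+\sum_{j=1}^qM(z_j,\lambda)^{[j]}-\lambda I \tag{8}$$

is zero. The eigenvalues of a Kronecker sum are the sums of the eigenvalues of its terms, and its gap is the smallest of their gaps.

Let $t\in\{0,\pm1\}$, let $z=v$ be a vertex, and let $\tau\in\{1,4\}$ be the largest eigenvalue of $T(t)$. By Lemma 7, for $1\le\lambda\le9/2$ the largest eigenvalue of (8) is $\tau+b\lambda|Z(v)|-\lambda$. It vanishes at

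$$\lambda=\frac{\tau}{1-b|Z(v)|}\in[1,40/9].$$

This identifies the largest eigenvalue of $(\widehat A,B)$ at these points, and shows that it has the stated eigenvectors.

These points include the vertices of $\mathcal H$. By convexity, the largest eigenvalue $\widehat\lambda(x)$ of $(\widehat A,B)$ is at most $40/9$ on $\mathcal H$. It is at least $1$, the Rayleigh quotient of $f_\emptyset$. Lemma 7 therefore applies at $\lambda=\widehat\lambda(x)$, and the second eigenvalue of (8) is at most $-cb$. Since $u^TBu\le u^Tu$, the Courant–Fischer theorem shows that $(\widehat A,B)$ has gap at least $cb$.

The term $\alpha(z)D$ moves each eigenvalue by at most $10\kappa N/0.9<cb/4$, so the gap remains at least $cb/2$. The term vanishes for $z=\mathbf 1$. At $(0,v)$, the vector $f_{Z(v)}$ remains an eigenvector because $D$ and $B$ are diagonal. Its eigenvalue moves by less than $cb/4$ and so remains the largest. □

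**Theorem 9** *There is an absolute constant $\gamma>0$ with the following property. For every $p\ge2$ there is a problem of the form (2) on $\mathcal H=[-1,1]\times[0,1]^{p-1}$, with $n=4\cdot3^{p-1}$, $B=I$ and $\|A_j\|\le10$ for all $j$, such that:*

1. *The gap is at least $\gamma/p$ throughout $\mathcal H$. The function $\lambda_{\max}$ is analytic and has a unique minimizer, with $\lambda^*=1$.*
2. *Started at $(1,\mathbf 1)$, DMMEP has $K_D=3$, and $x^{(3)}$ is the minimizer.*
3. *Started at the same point, RMMEP has $K_R=2^{p-1}+2$, and $\theta_k^*\le0$ for all $k<K_R$.*

*Up to these indices, the iterates of both methods are uniquely determined.*

Proof. The eigenvalues and both methods are unchanged if $(A(x),B)$ is replaced by $(B^{-1/2}A(x)B^{-1/2},I)$. The absolute row sums of the coefficient matrices in (7) are at most $9$, so their norms are at most $10$ after this replacement. We may thus work with (7). Lemma 8 gives the gap, with $\gamma=c/20$, and hence analyticity.

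The Rayleigh quotients needed for the first steps are

$$R(x,3f'\pm2f'')=\frac{\pm72t-20+31\alpha(z)}{13},\qquad R(x,f_\emptyset)=1+10\alpha(z).$$

Here $\alpha(z)\ge0$, with equality only at $z=\mathbf 1$. The second formula and Lemma 8 show that $\lambda^*=1$, attained at $(0,\mathbf 1)$. At any minimizer, $z=\mathbf 1$ and $f_\emptyset$ must be an eigenvector, which forces $t=0$. This proves part 1.

By the first formula, both methods have $x^{(2)}=(-1,\mathbf 1)$. DMMEP then minimizes $(72|t|-20+31\alpha(z))/13$. It moves to $x^{(3)}=(0,\mathbf 1)$, finds $f_\emptyset$, and obtains $\eta_3^*=1$. This proves part 2.

RMMEP has $\mathcal V_2=\operatorname{span}\{f',f''\}$. More generally, suppose that its subspace is spanned by $f'$, $f''$ and the $f_S$ with $S$ in a family $\mathcal S$ of nonempty sets. Since $T_{13}=T_{14}=M_{13}=0$, the only off-diagonal entries of the projected pencil join $f'$ and $f''$. The support is therefore

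$$\theta(x)=-\alpha(z)+\max\Big\{\tilde h(x),\ \max_{S\in\mathcal S}\frac{1-z(S)}{1-b|S|}\Big\},$$

where

$$\tilde h(x)=\lambda_{\max}\begin{bmatrix}0&6t\\6t&-5+11\alpha(z)\end{bmatrix}.$$

Note that $\tilde h(x)\ge0$, with equality exactly for $t=0$.

Let $v$ be the least cover of $\mathcal S$. Then $\theta(0,v)=-\alpha(v)\le0$. Given $x\in\mathcal H$, let $\rho\ge0$ be the smallest number with $z(S)\ge1-\rho$ for all $S\in\mathcal S$. Lemma 2 gives

$$\theta(x)-\theta(0,v)\ge\kappa\big(\nu(z)-\nu(v)\big)+\rho\ge\frac\kappa q\|z-v\|_1+(1-\kappa N)\rho .$$

Since $\kappa N<1$, every minimizer has $z=v$, and then also $t=0$. By Lemma 8, the next eigenvector is $f_{Z(v)}$.

RMMEP thus carries out the process of Lemma 3 with $\mathcal S_0=\emptyset$. For $3\le k\le N+2$, its iterate is $x^{(k)}=(0,v)$ with $\nu(v)=k-3$. The lower bound stays nonpositive until $f_\emptyset$ is found at $k=N+2$, and then it equals $1$. □

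## 6 Perturbations and larger subspaces

The separation does not depend on the exact zeros in (5) and (7), or on $B$ being constant. The following statement is qualitative: we do not estimate $\delta$.

**Corollary 10** *Fix a problem and a starting point covered by Theorem 6 or Theorem 9, with counts $K_D$ and $K_R$. For every $\varepsilon>0$ there is a $\delta>0$ with the following property. Perturb the coefficient matrices symmetrically by at most $\delta$, allowing $B$ to become an affine function of $x$. Allow errors of size at most $\delta$ in the starting point, in every computed unit eigenvector, and in every computed minimizer, keeping all points in $\mathcal H$. Then the two runs on the perturbed problem satisfy, respectively,*

$$\lambda_{\max}(x^{(K_D)})-\eta_{K_D}^*\le\varepsilon\qquad\text{and}\qquad\theta_k^*\le\lambda^*-\tfrac12\quad(k<K_R).$$

Proof. Otherwise one of the assertions fails along a sequence of runs with $\delta\to0$. Pass to a subsequence along which the finitely many relevant iterates and vectors converge. Each limit vector is an eigenvector for $\lambda_{\max}$ of the unperturbed problem at the corresponding limit point.

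We show by induction that the limit is an exact run. Suppose that this holds for its first $k$ points. For RMMEP with $k<K_R$, the first $k$ limit vectors are linearly independent, by the proof of part 2 of Proposition 1. The perturbed supports therefore converge uniformly to $\theta_k$. For DMMEP, uniform convergence of the supports needs no independence. In either case the minima converge, and the next limit point minimizes the limit support.

The functions $\lambda_{\max}$ also converge uniformly, and so the optimal values converge. For exact runs we have $\lambda_{\max}(x^{(K_D)})-\eta^*_{K_D}=0$ and $\theta^*_{K_R-1}\le\lambda^*-0.99$. This is a contradiction. □

Two natural ways of enlarging the subspace do not repair the example of §4.

First, one may add derivatives of the eigenvector with respect to $x$. The derivatives of $e_S$ vanish, and those of $(1,r,0,\dots,0)^T$ lie in the span of $e_1$ and $e_2$. The counting phase then begins at most one solve earlier and is otherwise unchanged.

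Second, one may add the eigenvectors of the $m$ largest eigenvalues in each step, for a fixed $m$. On the problem $A(x)\otimes I_m$, this variant produces the subspaces $\mathcal V_k\otimes\mathbb R^m$. It therefore has the same supports and the same count as in Theorem 6.

## 7 Conclusions

A better support need not lead to better iterates. The comparison between the two methods of [2] holds for two eigenvalue solves and can fail from the third on. For convex problems with bounded coefficients, the subspace method may have to build the whole space where the cutting plane method needs three eigenvectors. An exponential separation can occur from nearly all starting points. From a specified starting point, it can also occur when the largest eigenvalue has a gap of order at least $1/p$ everywhere.

The comparison remains valid when the eigenvectors are shared. If DMMEP chooses the points and the projection is used only to compute lower bounds, those bounds are never worse than $\eta_k^*$.

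We have not shown that a single family can have both a gap polynomial in $1/p$ and an exponential separation from nearly all starting points. We leave this question open.
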